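# 2-Uniformly Convex Spaces That Are Not Metrically Regular Lipschitz Images of Subsets of Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a Banach space $q$-convex with constant $K$ if $\|x\|^q+K^{-q}\|z\|^q\le\frac12(\|x+z\|^q+\|x-z\|^q)$ for all $x,z$. For every $K>1$ we construct a separable space $Y$, 2-convex with constant $K$, such that no Lipschitz map from a subset of a Hilbert space into $Y$ is metrically regular at any point. In particular, $Y$ is not a Lipschitz quotient of any such subset. The Hilbert space can be replaced by any space that is 2-convex with a constant $K'<K$, and this threshold is exact. For $q>2$ the corresponding statement holds when $K'\le K/2$. Thus the power type of uniform convexity does not decide which spaces can be joined by a regular Lipschitz system. For such pairs of spaces the coderivative condition of the implicit multifunction theorem fails near every point of every Lipschitz system.

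**Key Words.** Implicit multifunction, metric regularity, coderivative, Aubin continuity, Lipschitz quotient, uniform convexity, Markov convexity, factorization.

**AMS (2020) subject classification:** 49J53, 46B80, 46B20.

## 1 Introduction

This paper concerns the pairs of Banach spaces $X,Y$ for which a system

$$h(x)=y,\qquad x\in S, \tag{1}$$

with $S\subset X$ and $h:S\to Y$ Lipschitz, can be metrically regular. Ledyaev and Zhu [12] deduce metric regularity from their implicit multifunction theorem, under a lower bound on a coderivative. That bound replaces the surjectivity of the derivative in the classical theorem of Graves [9]. The classical hypothesis can hold only if $Y$ is isomorphic to a quotient of $X$. The coderivative hypothesis involves no linear operator, and it is natural to ask what relation between $X$ and $Y$ it forces.

Lipschitz maps that are globally metrically regular are known as Lipschitz quotient maps. When $S=X$ the linear theory largely survives. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3] showed by affine approximation that a Banach space which is a Lipschitz quotient of a Hilbert space is isomorphic to a Hilbert space. Affine approximation is not available on an arbitrary set $S$. For that case Mendel and Naor [15] used Markov convexity, an invariant introduced by Lee, Naor and Peres [13] following Bourgain [5]. Their results show that if $X$ satisfies

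$$\|x\|^q+K^{-q}\|z\|^q\le\frac{\|x+z\|^q+\|x-z\|^q}{2}\qquad\text{for all }x,z, \tag{2}$$

then every Banach space that is a Lipschitz quotient of a subset of $X$ satisfies (2) after renorming, with the same $q$ and some other $K$. Further obstructions come from property $(\beta)$ [14] and umbel convexity [4], but these properties also follow from (2). To our knowledge, no space satisfying (2) with $q=2$ has been shown not to be a Lipschitz quotient of a subset of Hilbert space.

We prove that such spaces exist for every $K>1$, that is, under every weakening of the parallelogram law of the form (2). More precisely, for each $q\ge2$ and $K>1$, Theorem 6.2 gives a separable space $Y$ that satisfies (2) and has the following property. If $X$ satisfies (2) with a constant $K'$ such that

$$(2^{q-1}-1)^{1/q}\,K'<K,$$

then no system (1) is metrically regular at any point. The set $S$ is arbitrary, and so are the Lipschitz constant of $h$ and the modulus of regularity. For $q=2$ the condition is $K'<K$, and it cannot be relaxed because one may take $X=Y$.

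It follows that no $q$-convex space has all separable $q$-convex spaces as Lipschitz quotients of its subsets. The 2-convex spaces even contain a strictly increasing scale indexed by a real parameter. We also obtain a Lipschitz map from a tree into a 2-convex space that does not factor through any subset of Hilbert space.

Our approach rests on the fact, also used in [4, 14, 15], that a regular map lifts trees. We define an operation that turns a tree into a much larger one, in which copies of the old tree appear at many scales. The edges of these copies are pairs of tips of forks. A lacunary form of the Markov convexity inequality shows that each application of the operation lowers the least possible energy of a lift to $X$ by at most a factor close to $(2^{q-1}-1)^{1/q}K'$. In $Y$ we arrange that the energy drops by a factor $K$ at each application. The difficulty is to keep these factors from accumulating in the convexity constant of $Y$. This is possible because distinct edges of the old tree are traversed at widely different speeds, and a convex function can favor a different direction at each speed.

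Section 2 fixes the notation and collects known tools. Section 3 proves the inequality used in $X$, and Section 4 constructs the norms used in $Y$. The operation on trees is given in Section 5 and the main theorem in Section 6. Section 7 returns to coderivatives and implicit multifunctions, and treats factorization.

## 2 Notation and Preliminaries

All normed spaces are real and nonzero. We fix $q\in[2,\infty)$ and set

$$q'=\frac q{q-1},\qquad \gamma=(2^{q-1}-1)^{1/q}.$$

Thus $1\le\gamma<2$, and $\gamma=1$ when $q=2$. The usual norms of $R^d$ are written $\|\cdot\|_q$ and $\|\cdot\|_\infty$. All probability spaces are finite.

**Definition 2.1** *Let $X,Y$ be Banach spaces and $S\subset X$. A map $h:S\to Y$ is metrically regular at $\bar x\in S$ with modulus $\kappa>0$ if*

$$d(x,h^{-1}(y))\le\kappa\|y-h(x)\|$$

*for all $x\in S$ near $\bar x$ and all $y\in Y$ near $h(\bar x)$. We call $Y$ a regular image of a subset of $X$ if some Lipschitz map from some $S\subset X$ to $Y$ is metrically regular at some point.*

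A Lipschitz quotient of a subset of $X$ is a regular image in this sense. We attach to $h$ the multifunction $F$ given by $F(x)=\{h(x)\}$ on $S$ and $F(x)=\emptyset$ off $S$. Its Fréchet coderivative $D^*F(x;h(x))(y^*)$ consists of those $x^*$ for which $(x^*,-y^*)$ is a Fréchet normal to the graph of $F$ at $(x,h(x))$. The following case of [12, Theorem 4.1] (see also [17]) is needed only in Section 7.

**Theorem 2.2** (Coderivative Criterion) *Let $X$ and $Y$ have Fréchet-smooth Lipschitz bump functions, let $S\subset X$ be closed and let $h:S\to Y$ be continuous. Let $\bar x\in S$ and $\sigma>0$. Suppose that $\|x^*\|\ge\sigma$ whenever $x\in S$ is near $\bar x$, $\|y^*\|=1$ and $x^*\in D^*F(x;h(x))(y^*)$. Then $h$ is metrically regular at $\bar x$.*

A space satisfying (2) is called *$q$-convex with constant $K$*. Having this property for some $K$ is equivalent to having a modulus of convexity of power type $q$ [2]. Inequality (2) passes to subspaces and to $\ell_q$-sums with the same constant. By Clarkson's inequality [6], $\ell_q$ and $L_q$ are $q$-convex with constant 1.

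The next lemma goes back to Pisier [20] and Ball [1]; see also [16]. We give the proof because the constant matters here.

**Lemma 2.3** *If $X$ is $q$-convex with constant $K'$, then every $X$-valued random vector $V$ satisfies*

$$\mathbb E\|V-\mathbb EV\|^q\le(\gamma K')^q\big(\mathbb E\|V\|^q-\|\mathbb EV\|^q\big).$$

**Proof.** Let $x=\mathbb EV$, let $x^*$ be a subgradient of $\|\cdot\|^q$ at $x$, and put

$$D(z)=\|x+z\|^q-\|x\|^q-\langle x^*,z\rangle\ge0.$$

Inequality (2) for the pair $(x+z/2,\,z/2)$ gives $D(z)\ge2D(z/2)+2^{1-q}(K')^{-q}\|z\|^q$. Iterating,

$$D(z)\ge (K')^{-q}\|z\|^q\sum_{l\ge1}2^{l(1-q)}=(\gamma K')^{-q}\|z\|^q.$$

Take $z=V-x$ and integrate. ■

The root of a rooted tree $T$ is denoted by $0$, and the parent of a vertex $v\ne0$ by $v^-$. For a vector-valued map $f$ on $T$ we write $df(v)=f(v)-f(v^-)$.

**Lemma 2.4** (Lifting of Trees) *Let $Y$ be a regular image of a subset of $X$. Then there is $A<\infty$ such that, for every finite rooted tree $T$ and every $f:T\to Y$, some $\Psi:T\to X$ satisfies*

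$$\|\Psi(u)-\Psi(v)\|\ge\|f(u)-f(v)\|\quad(u,v\in T),\qquad \|d\Psi(v)\|\le A\|df(v)\|\quad(v\ne0). \tag{3}$$

**Proof.** Let $h$ have Lipschitz constant $\Lambda$ and be metrically regular at $\bar x$ with modulus $\kappa$. We may assume $f(0)=0$. Take $\tau>0$ and $x_0=\bar x$. Moving away from the root, choose $x_v\in S$ with

$$h(x_v)=h(\bar x)+\tau f(v),\qquad \|x_v-x_{v^-}\|\le2\kappa\tau\|df(v)\|.$$

For small $\tau$ all these points stay in the neighborhoods of Definition 2.1, so each choice is possible. Then $\Psi(v)=\Lambda x_v/\tau$ satisfies (3) with $A=2\kappa\Lambda$. ■

## 3 An Inequality for Adapted Processes

From now on we also fix $K>1$. In this section $X$ is $q$-convex with a constant $K'\le K$. For $M=2^r$ with $r\ge1$ put

$$\varepsilon_M=\big(1+(3K)^{-q}\big)^{-r/q}.$$

Then $\varepsilon_M<1$, and $\varepsilon_M\to0$ as $M\to\infty$. The first lemma is a form of the estimate of [10] for basic sequences in uniformly convex spaces.

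**Lemma 3.1** *If $D_1,\dots,D_M$ are $X$-valued martingale differences, then*

$$\mathbb E\Big\|\frac1M\sum_{j}D_j\Big\|^q\le\frac{\varepsilon_M^q}{M}\sum_j\mathbb E\|D_j\|^q.$$

**Proof.** Let $U$ and $V$ be the averages of the first and the second half of the sequence. Then $U$ is a conditional expectation of $U-V$. In the norm of $L_q(X)$ this gives $\|U\|\le\|U-V\|$, and hence $\|U+V\|\le3\|U-V\|$. Integrating (2), we get

$$\big(1+(3K)^{-q}\big)\,\mathbb E\Big\|\frac{U+V}2\Big\|^q\le\frac{\mathbb E\|U\|^q+\mathbb E\|V\|^q}2 .$$

The lemma follows by induction on $r$. ■

Let $H$ be a power of $M$. An *$M$-adic interval* is a set of integers of the form $(lM^k,(l+1)M^k]\subset(0,H]$, with integers $k,l\ge0$. When $k\ge1$ it is the union of $M$ such intervals of length $M^{k-1}$, its *children*.

The next result is a variant of the Markov convexity inequality of [13, 15]. Using widely separated scales gives it a constant that tends to $\gamma K'$.

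**Theorem 3.2** *Let $\xi_0,\dots,\xi_H$ be an $X$-valued process adapted to a filtration $(\mathcal F_t)$. For an $M$-adic interval $I=(u,v]$ put*

$$V_I=\frac{\xi_v-\xi_u}{|I|},\qquad m_I=\mathbb E(V_I\mid\mathcal F_u).$$

*Then, with the sum on the left taken over all $M$-adic intervals,*

$$\sum_I|I|\,\mathbb E\|V_I-m_I\|^q\le\Big(\frac{\gamma K'}{1-\varepsilon_M}\Big)^q\sum_{t=1}^H\mathbb E\|\xi_t-\xi_{t-1}\|^q. \tag{4}$$

**Proof.** Denote the left side of (4) by $\Sigma^q$ and the sum on the right by $\Sigma_0^q$. If $|I|=1$, let $U_I=V_I$. Otherwise let $U_I$ be the average of $m_J$ over the children $J$ of $I$. In both cases $\mathbb E(U_I\mid\mathcal F_u)=m_I$. Lemma 2.3, applied on each atom of $\mathcal F_u$, gives

$$\mathbb E\|U_I-m_I\|^q\le(\gamma K')^q\big(\mathbb E\|U_I\|^q-\mathbb E\|m_I\|^q\big).$$

For $|I|>1$, convexity gives $|I|\,\mathbb E\|U_I\|^q\le\sum_J|J|\,\mathbb E\|m_J\|^q$. When we multiply the displayed inequality by $|I|$ and sum, the right side therefore telescopes:

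$$\sum_I|I|\,\mathbb E\|U_I-m_I\|^q\le(\gamma K'\Sigma_0)^q.$$

For $|I|>1$, the vector $V_I-U_I$ is the average of the $M$ martingale differences $V_J-m_J$. By Lemma 3.1,

$$\sum_I|I|\,\mathbb E\|V_I-U_I\|^q\le(\varepsilon_M\Sigma)^q.$$

Minkowski's inequality now gives $\Sigma\le\gamma K'\Sigma_0+\varepsilon_M\Sigma$, which is (4). ■

## 4 Relatively Convex Norms

All spaces in this section are finite dimensional. For a real function $b$ put

$$\Delta_b(x,z)=\frac{b(x+z)+b(x-z)}2-b(x).$$

**Definition 4.1** *For two norms $N,N'$ on the same space we write $N\succ N'$ if $\Delta_{N^q}(x,z)\ge N'(z)^q$ for all $x,z$.*

Taking $x=0$ shows that $N\succ N'$ implies $N\ge N'$. The relation is preserved by $\ell_q$-sums and by multiplying both norms by the same positive number. Clarkson's inequality says that $\|\cdot\|_q\succ\|\cdot\|_q$.

We first note that, up to a constant, inequalities of this kind need only be checked for small increments.

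**Lemma 4.2** *Let $b$ be convex and let $g$ and $\|\cdot\|$ be norms. Suppose that $\Delta_b(x,z)\ge\|z\|^q$ whenever $g(z)\le g(x)/10$. Then $\Delta_b(x,z)\ge20^{-q}\|z\|^q$ for all $x,z$.*

**Proof.** Replacing $z$ by $-z$ if necessary, we have $g(x+z/2)\ge g(z)/2$. So the hypothesis applies to the pair $(x+z/2,\,z/20)$. Subtract from $t\mapsto b(x+tz)$ a supporting affine function at $0$. The result $\varphi$ is convex and satisfies $\varphi\ge0=\varphi(0)$. Hence $\varphi(t)\le t\varphi(1)$ on $[0,1]$, and

$$20^{-q}\|z\|^q\le\frac{\varphi(0.55)+\varphi(0.45)}2-\varphi(0.5)\le\frac{\varphi(1)}2\le\Delta_b(x,z).\qquad■$$

The next lemma is the key to the construction. Its norm is arbitrary, yet its constant depends only on $q$.

**Lemma 4.3** (One Direction at Each Scale) *Let $\|\cdot\|$ be a norm on $R^d$ and let $w_1,\dots,w_s\in R^d$. There are even convex functions $b_M:R^d\to R$, $M\ge2$, such that*

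(a) *$b_M(0)=0$, and $\Delta_{b_M}(x,z)\ge\|z\|^q$ for all $x,z$;*

(b) *if $y_j=y_j(M)$ satisfies $M^{-j}y_j\to w_j$ as $M\to\infty$, then*

$$\limsup_{M\to\infty}M^{-jq}\,b_M(y_j)\le40^q\|w_j\|^q.$$

**Proof.** Choose $D_0$ with $\|\cdot\|\le D_0\|\cdot\|_q$. For each $j$ choose a unit vector $e_j$ with $w_j\in Re_j$, and a functional $e_j^*$ of norm one with $e_j^*(e_j)=1$. Define

$$p_j(y)=2\big(|e_j^*(y)|^q+D_0^q\|y-e_j^*(y)e_j\|_q^q\big)^{1/q}.$$

This norm is induced by a linear embedding into $\ell_q$, so $p_j\succ p_j$. Moreover $p_j(w_j)=2\|w_j\|$, and $\|\cdot\|\le p_j\le D\|\cdot\|$ for some $D$ independent of $j$ and $M$.

Put $t_0=0$, $t_j=M^{j+1/2}$ for $0<j<s$, and $t_s=\infty$. Let $\alpha_j=t_{j-1}/2$ and $\beta_j=2Dt_j$. Let $\psi_j(t)$ equal $0$ on $[0,\alpha_j]$ and $t^q-\alpha_j^q$ between $\alpha_j$ and $\beta_j$. If $j<s$, continue it beyond $\beta_j$ by its tangent line. Each $\psi_j$ is convex and nondecreasing, so

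$$b=\sum_{j=1}^s\psi_j\circ p_j$$

is even and convex, and $b(0)=0$.

Suppose $\|z\|\le\|x\|/10$, and choose $j$ with $t_{j-1}\le\|x\|\le t_j$. The values of $p_j$ at $x$ and at $x\pm z$ lie between $\alpha_j$ and $\beta_j$. Hence $\Delta_b(x,z)\ge p_j(z)^q\ge\|z\|^q$. By Lemma 4.2, $b_M=20^qb$ satisfies (a).

For (b), note that $\|y_j\|=O(M^j)$. If $l>j$, then $\psi_l(p_l(y_j))=0$ for large $M$. If $l<j$, then

$$\psi_l(p_l(y_j))\le q\beta_l^{q-1}p_l(y_j)=O\big(M^{(j-1/2)(q-1)+j}\big)=o(M^{jq}).$$

Finally, $\psi_j(p_j(y_j))\le p_j(y_j)^q=M^{jq}\big(2^q\|w_j\|^q+o(1)\big)$. ■

Sums of such functions define spaces of Fenchel–Orlicz type [21]. The next lemma turns them into norms while keeping the convexity estimate.

**Lemma 4.4** *There is $C_0\ge1$, depending only on $q$, with the following property. Let $B$ be an even convex real function with $B(0)=0$ and $\Delta_B(x,z)\ge\|z\|^q$ for all $x,z$. Then there is a norm $N\succ\|\cdot\|$ with $N\le C_0\max(1,B)$.*

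**Proof.** We have $B(z)=\Delta_B(0,z)\ge\|z\|^q$, so the gauge $g$ of $\{B\le1\}$ is a norm. By convexity, $B\le g$ on $\{g\le1\}$, and $g\le\max(1,B)$ everywhere. Define

$$\tilde B=\max\big(0,\ B+g-\tfrac14,\ 10g-7\big)\ \text{ on }\{g\le1\},\qquad \tilde B=10g-7\ \text{ on }\{g>1\}.$$

Then $\tilde B=10g-7$ on $\{g\ge0.9\}$. Thus $\tilde B$ is locally convex, and hence convex. It vanishes on $\{g\le1/8\}$, it is at most $10g$, and it equals $B+g-\frac14$ on $\{0.25\le g\le0.7\}$. Put

$$\Theta(y)=\int_0^\infty\tilde B(y/t)\,t^{q-1}\,dt\le\frac{10\cdot8^{q-1}}{q-1}\,g(y)^q .$$

The function $\Theta$ is even, convex, $q$-homogeneous and positive away from $0$. It is therefore the $q$-th power of a norm.

Let $x\ne0$, $g(z)\le g(x)/10$ and $2g(x)\le t\le3g(x)$. The values of $g$ at $x/t$ and at $(x\pm z)/t$ lie in $[0.3,0.55]$. Hence $\Delta_{\tilde B}(x/t,z/t)\ge t^{-q}\|z\|^q$, and integration gives $\Delta_\Theta(x,z)\ge\log(3/2)\|z\|^q$. By Lemma 4.2 we may take $N^q=20^q\Theta/\log(3/2)$. ■

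Finally we merge a chain of norms into a single one, at a cost that does not depend on the length of the chain. Combining norms with geometric weights is familiar from interpolation and factorization theory; compare [7]. Put

$$c=(1-K^{-q'})^{1/q'}\in(0,1).$$

**Lemma 4.5** *Let $N_m\succ N_{m-1}\succ\dots\succ N_0$ with $m\ge1$, and let $N_0\succ N_0$. Then the norm given by*

$$\|y\|^q=\min\Big\{c^qN_0(y_0)^q+\sum_{k=1}^mK^{-kq}N_k(y_k)^q:\ y=y_0+\dots+y_m\Big\} \tag{5}$$

*is $q$-convex with constant $K$.*

**Proof.** Write optimal decompositions of $x+z$ and $x-z$ as $\sum(x_k+z_k)$ and $\sum(x_k-z_k)$. Then $x=\sum x_k$ and $z=\sum z_k$. The hypotheses give

$$\frac{\|x+z\|^q+\|x-z\|^q}2-\|x\|^q\ge c^qN_0(z_0)^q+\sum_{k=1}^mK^{-kq}N_{k-1}(z_k)^q. \tag{6}$$

Since $K^{-q'}+c^{q'}=1$, Hölder's inequality gives

$$c^qN_0(z_0+z_1)^q\le K^qc^qN_0(z_0)^q+N_0(z_1)^q.$$

Insert the decomposition $(z_0+z_1,z_2,\dots,z_m,0)$ of $z$ into (5). This shows that $\|z\|^q$ is at most $K^q$ times the right side of (6). ■

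## 5 An Operation on Trees

**Definition 5.1** *A test tree in $R^d$ is a triple $\mathcal T=(T,\nu,f)$. Here $T$ is a finite rooted tree, $\nu$ assigns positive weights of total mass one to the vertices $v\neq0$, and $f:T\to R^d$ is nonconstant with $f(0)=0$. The energy of a map $\Phi$ from $T$ to a space with norm $N$ is*

$$\mathcal E(\Phi,N)=\Big(\sum_{v\ne0}\nu_v\,N(d\Phi(v))^q\Big)^{1/q}.$$

*A map $\Phi:T\to X$ is dominating if $\|\Phi(u)-\Phi(v)\|\ge\|f(u)-f(v)\|_\infty$ for all $u,v\in T$. We write $\mathcal E_X(\mathcal T)$ for the infimum of the energies of the dominating maps into $X$.*

**Proposition 5.2** *There is $C\ge1$, depending only on $q$, with the following property. Let $\mathcal T=(T,\nu,f)$ be a test tree in $R^d$, let $N$ be a norm on $R^d$, and let $\eta>0$. Then there are an integer $n$, a test tree $\mathcal T'=(T',\nu',f')$ in $(R^d)^n$ and a norm $N'$ on $(R^d)^n$ such that*

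(a) *$N'\succ N^{(n)}$, where $N^{(n)}$ is the $\ell_q$-sum of $n$ copies of $N$;*

(b) *$\mathcal E(f',N')\le C\,\mathcal E(f,N)$;*

(c) *$\mathcal E(f',\|\cdot\|_q)\le(1+\eta)\,\mathcal E(f,\|\cdot\|_q)$;*

(d) *$\|df'(v)\|_\infty\le\eta$ for all $v\ne0$;*

(e) *$\mathcal E_X(\mathcal T)\le(1+\eta)\gamma K'\,\mathcal E_X(\mathcal T')$ for every $X$ that is $q$-convex with a constant $K'\le K$.*

**Proof.** After scaling $N$ we may assume that $\mathcal E(f,N)=1$. The construction has two parameters, $M=2^r$ and $n$. We take $M$ large first, and then $n$ large.

*1. The construction.* Number the vertices of $T$ as $0,1,\dots,s$, so that $j^-<j$. Let $P(j)$ be the set of vertices other than $0$ on the path from $0$ to $j$. Put

$$w_j=df(j),\qquad y_j=\sum_{l\in P(j)}M^lw_l,\qquad \theta_j=\nu_jM^{-j(q-1)}\qquad(1\le j\le s),$$

and put $y_0=0$ and $\theta_0=1-\sum_{j\ge1}\theta_j$. For large $M$, $\theta$ is a probability vector with positive entries. For each $j\ge1$, as $M\to\infty$,

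$$M^{-j}y_j\to w_j,\qquad \frac{\theta_j}{\theta_{j^-}}\to0,\qquad \frac1{\theta_j}\sum_{k:\,j\in P(k)}\theta_k\to1. \tag{7}$$

Let $H=M^{sn}$ and $a=n^{-1/q}$. For $1\le i\le n$, a *block of level $i$* is an $M$-adic interval $J\subset(0,H]$ of length $M^{si}$. Its *windows* are

$$J=W_0(J)\supset W_1(J)\supset\dots\supset W_s(J),$$

where $W_j(J)$ consists of the last $M^{-j}|J|$ integers of $J$. As $J$ runs over all blocks of all levels and $1\le j\le s$, the windows $W_j(J)$ are distinct $M$-adic intervals.

Give each block $J$ a random *label* $\lambda(J)\in\{0,\dots,s\}$ with law $\theta$, all labels being independent. For $t$ in a block $J$ of level $i$, let $\sigma_i(t)$ be the largest $j\in P(\lambda(J))\cup\{0\}$ such that $t\in W_j(J)$. The windows are nested and the numbering increases along paths from the root, so

$$y_{\sigma_i(t)}=\sum_{l\in P(\lambda(J)):\ t\in W_l(J)}M^lw_l .$$

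Summing over $t\in J$ gives

$$\sum_{t\in J}y_{\sigma_i(t)}=|J|\,f(\lambda(J)). \tag{8}$$

Write $\sigma(t)=(\sigma_1(t),\dots,\sigma_n(t))$, and let $v_t=(\sigma(1),\dots,\sigma(t))$ be the history up to time $t$. Let $T'$ be the tree of all histories of length $0\le t\le H$ that have positive probability. The parent of a history is obtained by deleting its last entry. For a history $v$ of length $t\ge1$, put $\nu'_v=\mathbb P(v_t=v)/H$. Define $f'$ by $f'(0)=0$ and

$$df'(v_t)=a\,\big(y_{\sigma_1(t)},\dots,y_{\sigma_n(t)}\big).$$

By (8), $f'$ is nonconstant. Thus $\mathcal T'$ is a test tree.

*2. Proof of (a)–(d).* Let $t$ be uniform on $(0,H]$ and independent of the labels. Then $v_t$ has law $\nu'$. Which windows of level $i$ contain $t$ is decided by the base-$M$ digits of $t-1$ in positions $s(i-1),\dots,si-1$. These groups of digits are disjoint. Hence $\sigma_1(t),\dots,\sigma_n(t)$ are independent, with a common law $\pi$ that does not depend on $n$. By (7),

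$$\pi_j\le M^{-j}\sum_{k:\,j\in P(k)}\theta_k=(1+o(1))\,\nu_jM^{-jq}\qquad(j\ge1,\ M\to\infty). \tag{9}$$

Since $na^q=1$, we have $\mathcal E(f',\|\cdot\|_q)^q=\sum_j\pi_j\|y_j\|_q^q$. With (7) and (9) this gives (c) for large $M$. For fixed $M$, (d) holds when $n$ is large.

Let $b_M$ be given by Lemma 4.3 for the norm $N$ and the vectors $w_j$. By (9) and our normalization, $\sum_j\pi_jb_M(y_j)\le41^q$ for large $M$. On $(R^d)^n$ put

$$B(u_1,\dots,u_n)=\sum_{i=1}^na^q\,b_M(u_i/a).$$

Then $\Delta_B(x,z)\ge N^{(n)}(z)^q$. Lemma 4.4 gives a norm $N'$ that satisfies (a) and $N'\le C_0\max(1,B)$. Now

$$B(df'(v_t))=\frac1n\sum_{i=1}^nb_M(y_{\sigma_i(t)})$$

is an average of bounded, independent, identically distributed variables with mean at most $41^q$. By the law of large numbers, $\mathcal E(f',N')\le42^qC_0$ for large $n$. This is (b) with $C=42^qC_0$.

*3. Copies of $T$ in $T'$.* Let $\Phi':T'\to X$ be dominating. Put $\xi_t=\Phi'(v_t)$, and let $\mathcal F_t$ be generated by $v_t$.

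Fix a block $J=(t-R,t]$ of level $i$, and write $W_j(J)=(t_j,t]$. Let $\omega$ be the family of all labels other than $\lambda(J)$. We write $v_\tau(\omega,k)$ for the history up to time $\tau$ when $\lambda(J)=k$. The entries $\sigma_i(\tau)$ with $\tau\in J$ depend only on $\lambda(J)$. All other entries $\sigma_{i'}(\tau)$ depend only on $\omega$. Let $\mathcal G_\tau$ be generated by these other entries up to time $\tau$.

We construct random elements $\omega_0,\dots,\omega_s$, each with the law of $\omega$. First draw $\omega_0$. Then, for $j=1,\dots,s$ in turn, draw $\omega_j$ from the law of $\omega$ conditioned on the atom of $\mathcal G_{t_j}$ that contains $\omega_{j^-}$. Put

$$Z_j=v_t(\omega_j,j)\in T',\qquad \Phi(j)=\frac{\Phi'(Z_j)}{aR}.$$

All the histories $Z_j$ agree up to time $t-R$. By (8), the $i$-th component of $f'(Z_j)-f'(Z_k)$ is therefore $aR\,(f(j)-f(k))$. So every realization of $\Phi:T\to X$ is dominating, and

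$$\mathcal E_X(\mathcal T)^q\le\frac n{R^q}\sum_{j=1}^s\nu_j\,\mathbb E\|\Phi'(Z_j)-\Phi'(Z_{j^-})\|^q. \tag{10}$$

*4. Proof of (e).* Fix $j\ge1$. Write $\mathbb E(\xi_t\mid\mathcal F_{t_j})=\mu_j(v_{t_j})$, and put $Q_j=\mathbb E\|\xi_t-\mu_j(v_{t_j})\|^q$.

The labels $j$ and $j^-$ produce the same entries outside $W_j(J)$. Hence $Z_j$ and $Z_{j^-}$ have the same initial segment of length $t_j$, which we call $Z$. Restricting the expectation in $Q_j$ to the event $\lambda(J)=k$ gives

$$Q_j\ge\theta_k\,\mathbb E\|\Phi'(Z_k)-\mu_j(Z)\|^q\qquad\text{for }k=j\text{ and for }k=j^-.$$

Put $\rho=1+\max_j(\theta_j/\theta_{j^-})^{1/q}$. Minkowski's inequality yields

$$\mathbb E\|\Phi'(Z_j)-\Phi'(Z_{j^-})\|^q\le\rho^q\,Q_j/\theta_j .$$

We substitute this into (10). Since $\nu_j/\theta_j=M^{j(q-1)}$ and $|W_j(J)|=RM^{-j}$, we obtain

$$\frac Rn\,\mathcal E_X(\mathcal T)^q\le\rho^q\sum_{j=1}^s|W_j(J)|^{1-q}\,Q_j. \tag{11}$$

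The $j$-th term of the last sum is exactly the term of the interval $I=W_j(J)$ on the left side of (4).

Now sum (11) over all blocks of all levels. Their lengths add up to $nH$, and no interval $I$ occurs twice. The sum on the right side of (4) equals $H\,\mathcal E(\Phi',\|\cdot\|)^q$. Hence Theorem 3.2 gives

$$\mathcal E_X(\mathcal T)\le\frac{\rho\,\gamma K'}{1-\varepsilon_M}\,\mathcal E(\Phi',\|\cdot\|).$$

By (7), $\rho/(1-\varepsilon_M)\le1+\eta$ for large $M$, independently of $n$ and $X$. Taking the infimum over $\Phi'$ proves (e). ■

## 6 Spaces That Are Not Regular Images

Iterating Proposition 5.2 and applying Lemma 4.5 gives a finite-dimensional form of our result.

**Theorem 6.1** *Let $q\ge2$, $K>1$ and $m\ge1$. There are a finite-dimensional space $Y_m$, $q$-convex with constant $K$, a finite rooted tree $T_m$ and a map $f_m:T_m\to Y_m$ with the following property. If $X$ is $q$-convex with a constant $K'\le K$ and $\Psi:T_m\to X$ satisfies (3) for $f=f_m$, then*

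$$A\ge\frac c{36}\Big(\frac K{\gamma K'}\Big)^m. \tag{12}$$

**Proof.** Put $\delta=C^{-m}$, $L=mK^m/\delta$ and $\eta=1/L$. Then $\eta\le1/m$, so $(1+\eta)^m\le3$.

Let $\mathcal T_0$ be the test tree in $R$ with a single edge and $f_0(1)=1$. Clearly $\mathcal E_X(\mathcal T_0)=1$. Apply Proposition 5.2 to $\mathcal T_0$, with this $\eta$, to obtain $\mathcal T_1$. At this first step we discard the norm supplied by the proposition and use instead

$$|y|_1=\big(\|y\|_q^q+L^q\|y\|_\infty^q\big)^{1/q}.$$

Then $|\cdot|_1\succ\|\cdot\|_q$, because the second term is convex. By (c) and (d), $\mathcal E(f_1,|\cdot|_1)\le3$.

For $k=2,\dots,m$, apply the proposition to $\mathcal T_{k-1}$, $|\cdot|_{k-1}$ and $\eta$. This gives $\mathcal T_k=(T_k,\nu^k,f_k)$ and a norm $|\cdot|_k$. At each step extend all earlier norms to the new space by $\ell_q$-sums. On the last space $R^d$ we then have

$$|\cdot|_m\succ\dots\succ|\cdot|_1\succ\|\cdot\|_q,\qquad |\cdot|_k\ge L\|\cdot\|_\infty\quad(1\le k\le m),$$

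together with

$$\mathcal E(f_m,|\cdot|_m)\le3C^{m},\qquad \mathcal E(f_m,\|\cdot\|_q)\le3,\qquad \mathcal E_X(\mathcal T_m)\ge\tfrac13(\gamma K')^{-m}. \tag{13}$$

The factor $C^m$ does not depend on $L$, and this lets us remove it. Put $N_0=\|\cdot\|_q$ and

$$N_k^q=\|\cdot\|_q^q+\delta^q|\cdot|_k^q\qquad(1\le k\le m).$$

By Clarkson's inequality, $N_m\succ\dots\succ N_0\succ N_0$. Moreover,

$$\mathcal E(f_m,N_m)\le6,\qquad K^{-k}N_k\ge m\|\cdot\|_\infty\quad(1\le k\le m).$$

Let $Y_m$ be $R^d$ with the norm (5). By Lemma 4.5 it is $q$-convex with constant $K$. Since $\|\cdot\|_{Y_m}\le K^{-m}N_m$, we have

$$\mathcal E(f_m,\|\cdot\|_{Y_m})\le6K^{-m}.$$

On the other hand, an optimal decomposition in (5) gives

$$\|y\|_\infty\le N_0(y_0)+\frac1m\sum_{k=1}^mK^{-k}N_k(y_k)\le\Big(\frac1c+1\Big)\|y\|_{Y_m}\le\frac2c\|y\|_{Y_m}.$$

If $\Psi$ satisfies (3), then $2\Psi/c$ is therefore dominating, and its energy is at most $12AK^{-m}/c$. Comparing with the last inequality in (13) gives (12). ■

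We can now prove the main theorem.

**Theorem 6.2** *Let $2\le q<\infty$ and $K>1$. There is a separable Banach space $Y$, $q$-convex with constant $K$, with the following property. Let $X$ be a Banach space that is $q$-convex with a constant $K'$ satisfying*

$$(2^{q-1}-1)^{1/q}\,K'<K. \tag{14}$$

*Then neither $Y$ nor any Banach space containing $Y$ is a regular image of a subset of $X$. In particular, $Y$ is not a Lipschitz quotient of any subset of $X$.*

**Proof.** Let $Y$ be the $\ell_q$-sum of the spaces $Y_m$, $m\ge1$. Suppose that some space containing $Y$ is a regular image of a subset of $X$. By Lemma 2.4 there is a single $A$ for which (3) can be satisfied for every $f_m$. By (14), this contradicts (12) when $m$ is large. ■

**Corollary 6.3**

(a) *For every $K>1$ there is a separable space, 2-convex with constant $K$, that is not a regular image of a subset of any Hilbert space.*

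(b) *For every $q$-convex Banach space $X$, $2\le q<\infty$, there is a separable $q$-convex space that is not a regular image of a subset of $X$. This applies in particular to $X=L_q$.*

(c) *There are separable spaces $Z_K$, $1<K<\infty$, with $Z_K$ 2-convex with constant $K$, such that $Z_K$ is a regular image of a subset of $Z_{K'}$ if and only if $K\le K'$.*

**Proof.** For (a) take $q=2$ and $K'=1$. For (b) take $K=2K'$.

For (c), let $Y^{(r)}$ be the space of Theorem 6.2 for $q=2$ and the constant $r$. Let $Z_K$ be the $\ell_2$-sum of the $Y^{(r)}$ over all rational $r\in(1,K]$. If $K\le K'$, the coordinate projection of $Z_{K'}$ onto $Z_K$ is metrically regular. If $K>K'$, then $Z_K$ contains some $Y^{(r)}$ with $r>K'$, and Theorem 6.2 applies. ■

**Remark 6.4** For $q=2$, condition (14) reads $K'<K$, and the identity map of $Y$ shows that it is exact. For $q>2$ we have not determined whether the factor $\gamma$ can be removed. The spaces $Y$ are built for the purpose, and the theorem makes no assertion about classical spaces as targets.

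## 7 Coderivatives, Implicit Multifunctions and Factorization

In this section $X$ and $Y$ are as in Theorem 6.2. For example, $X$ may be any Hilbert space, with $Y$ 2-convex with a constant as close to 1 as we wish. Both spaces are uniformly convex. They therefore have equivalent uniformly smooth norms [8], and hence the bump functions required in [12]. Nevertheless, no Lipschitz system between them satisfies the coderivative condition.

**Theorem 7.1** *Let $S\subset X$ be closed, let $h:S\to Y$ be Lipschitz, and let $F$ be the associated multifunction. For every $\bar x\in S$ and $\varepsilon>0$ there are $x\in S$, $y^*\in Y^*$ and $x^*\in D^*F(x;h(x))(y^*)$ such that*

$$\|x-\bar x\|<\varepsilon,\qquad\|y^*\|=1,\qquad\|x^*\|<\varepsilon.$$

**Proof.** Otherwise Theorem 2.2 would make $h$ metrically regular at $\bar x$, contrary to Theorem 6.2. ■

We next take $Y$ as the parameter space of a general inclusion $0\in F(x,p)$, with implicit multifunction $G(p)=\{x\in X:0\in F(x,p)\}$. Under the hypotheses of [12, Corollary 3.8], $G$ is *Aubin continuous* at the reference point $(\bar p,\bar x)$ of its graph. This means that there are $L>0$ and a neighborhood $W$ of $\bar x$ such that

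$$G(p)\cap W\subset G(p')+L\|p-p'\|B_X\qquad\text{for all }p,p'\text{ near }\bar p,$$

where $B_X$ is the closed unit ball of $X$. For our spaces, this stability excludes any Lipschitz recovery of the parameter from a solution.

**Theorem 7.2** *Let $G:Y\to2^X$ be Aubin continuous at a point $(\bar p,\bar x)$ of its graph. For every $\varepsilon>0$ there are $p,p'$ within $\varepsilon$ of $\bar p$, and $x\in G(p)$, $x'\in G(p')$ within $\varepsilon$ of $\bar x$, such that*

$$\|x-x'\|<\varepsilon\|p-p'\|.$$

**Proof.** Suppose this fails for some $\varepsilon$. Let $S$ be the set of those $x$ with $\|x-\bar x\|<\varepsilon$ that belong to $G(p)$ for some $p$ with $\|p-\bar p\|<\varepsilon$. This $p$ is then unique, and $h(x)=p$ defines a map on $S$ with Lipschitz constant at most $1/\varepsilon$.

Let $x\in S$ be near $\bar x$ and let $p'$ be near $\bar p$. Then $h(x)$ is near $\bar p$. Aubin continuity gives $x'\in G(p')$ with $\|x'-x\|\le L\|p'-h(x)\|$. This point lies in $S$, and $h(x')=p'$. Thus $h$ is metrically regular at $\bar x$, contrary to Theorem 6.2. ■

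Our last result concerns factorization. By Kwapień's theorem [11], a linear operator from a space of type 2 to a space of cotype 2 factors through a Hilbert space. Naor and Young [19] showed that a Lipschitz analogue fails. Trees might be expected to behave better. They have Markov type 2 [18], and an $\mathbb R$-tree that embeds bi-Lipschitzly into a 2-convex space also embeds bi-Lipschitzly into a Hilbert space [13]. This last fact does not extend from embeddings to Lipschitz maps.

**Theorem 7.3** *There are a countable weighted tree $T$, with its path metric, and a 1-Lipschitz map $f:T\to Y$ with the following property. For no $X$ as in Theorem 6.2 are there Lipschitz maps $\alpha:T\to X$ and $\beta:\alpha(T)\to Y$ with $f=\beta\circ\alpha$. In particular, some Lipschitz map from a tree into a 2-convex space does not factor through any subset of a Hilbert space.*

**Proof.** Join the trees $T_m$ at their roots, and let $f=f_m$ on $T_m$. Give the edge ending at $v$ the length $\|df(v)\|$, and contract the edges of length zero. Then $f$ is 1-Lipschitz.

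Given a factorization, the map $\Psi=\operatorname{Lip}(\beta)\,\alpha$ satisfies (3) on every $T_m$ with $A=\operatorname{Lip}(\alpha)\operatorname{Lip}(\beta)$. This contradicts (12) when $m$ is large. ■
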